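# A SHORT PROOF OF THE MINIMAL DUAL REPRESENTATION THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a locally Lipschitz convex function on a convex subset $C$ of a separable Banach space, where $C$ is a Baire space and has dense affine hull. Ergin and Sarver proved that there is a smallest weak\*-closed set of functionals over which the Fenchel–Moreau formula for $f$ holds with the maximum attained. We give a short proof under the same hypotheses. A bounded set of functionals reproduces $f$ on a closed subset of $C$, and a single chain of inequalities places every point with two subgradients on the boundary of one of countably many such subsets. The proof uses neither derivatives nor weak\*-convergent sequences.

## 1. Introduction

Let $X$ be a real Banach space, $C\subset X$ a nonempty convex set, and $f:C\to\mathbb R$. The *conjugate* of $f$ and its *subdifferential* at $x\in C$ are

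$$f^*(x^*)=\sup_{y\in C}\big[\langle y,x^*\rangle-f(y)\big],$$

$$\partial f(x)=\{x^*\in X^*: f(y)\ge f(x)+\langle y-x,x^*\rangle\text{ for all }y\in C\}.$$

For convex and locally Lipschitz $f$, Fenchel–Moreau duality expresses $f(x)$ as the maximum of $\langle x,x^*\rangle-f^*(x^*)$ over $X^*$. Ergin and Sarver [2] determined how much of $X^*$ this formula needs. In their notation, put

$$C_f=\{x\in C:\partial f(x)\text{ has exactly one element}\},\qquad \mathcal N_f=\bigcup_{x\in C_f}\partial f(x),$$

and write $\mathcal M_f$ for the weak\* closure of $\mathcal N_f$. Our purpose is to give a simpler proof of their main result.

**Theorem 1.1** ([2, Theorem 1.2]). *Assume that*

(i) *$X$ is a separable Banach space;*

(ii) *$C\subset X$ is convex, is a Baire space in its relative topology, and has affine hull dense in $X$;*

(iii) *$f:C\to\mathbb R$ is convex and locally Lipschitz.*

*Then the following conditions on a weak\*-closed set $\mathcal M\subset X^*$ are equivalent:*

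(1) *$\mathcal M_f\subset\mathcal M$.*

(2) *For every $x\in C$,*

$$f(x)=\max_{x^*\in\mathcal M}\big[\langle x,x^*\rangle-f^*(x^*)\big],$$

*with the maximum attained.*

The proof is in Section 2. Section 3 illustrates the construction and the role of its assumptions. The argument also yields the compact version of the theorem.

**Corollary 1.2** ([2, Corollary 1.3]). *If (i)–(iii) hold and $f$ is Lipschitz on $C$, then $\mathcal M_f$ is weak\* compact. It is therefore the smallest weak\*-compact set satisfying (2).*

The theorem arose in decision theory, where $\mathcal M_f$ is the set of hidden actions revealed by a preference. The domains in those applications can have empty interior, and this is the main obstacle in the proof: near a given point, $C$ need not contain a segment in a prescribed direction. We avoid the obstacle by moving only toward other points of $C$.

## 2. Proof of Theorem 1.1

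Topological terms applied to subsets of $C$ refer to the relative norm topology. A set is *meager* if it is a countable union of nowhere dense sets. In a Baire space, meager sets have dense complements. We write $B_k=\{x^*\in X^*:\|x^*\|\le k\}$.

Two classical results are used without proof. A continuous convex function $X\to\mathbb R$ has a subgradient at every point (a form of the Hahn–Banach theorem; see [9, Proposition 1.11]), and $B_k$ is weak\* compact (Alaoglu's theorem).

**Definition 2.1.** For $x^*\in X^*$ and $x\in X$, let

$$a_{x^*}(x)=\langle x,x^*\rangle-f^*(x^*).$$

The *contact set* of $S\subset X^*$ is

$$E(S)=\Big\{x\in C:\ \sup_{x^*\in S}a_{x^*}(x)=f(x)\Big\},$$

where $\sup\emptyset=-\infty$.

Each $a_{x^*}$ is either a continuous affine function or identically $-\infty$. The definitions of $f^*$ and $\partial f$ give, for $x\in C$,

$$a_{x^*}(x)\le f(x),\quad\text{with equality if and only if }x^*\in\partial f(x).\tag{2.1}$$

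In particular, $x\in E(S)$ whenever $S$ meets $\partial f(x)$.

As in [2], the essential step is to show that $C_f$ is dense. We obtain this from the following statement.

**Theorem 2.2.** *Let $X$ be separable, let $C\subset X$ be convex with dense affine hull, and let $f:C\to\mathbb R$ be continuous. Then the points at which $f$ has more than one subgradient form a meager subset of $C$.*

For open $C$ and convex $f$, this is Mazur's theorem [6]. Results of the same kind for domains with empty interior are due to Verona [11], Rainwater [10], Noll [8], Verona and Verona [12], and Borwein, Fitzpatrick and Kenderov [1]; see also Zajíček [14]. Our contribution is the argument rather than the statement.

The only complete proof of Theorem 1.1 known to us is the one in [2]. It considers the sets on which two bounded subgradients differ by a given amount in a given direction. These sets are shown to be closed by extracting weak\*-convergent subsequences. They are shown to be nowhere dense by constructing nearby segments in that direction, through a case analysis, and invoking the differentiability theorem for convex functions of one variable. A second subsequence argument then gives the duality formula. Below, Lemma 2.4 replaces both subsequence arguments, and inequality (2.2) replaces the segment construction and the differentiability theorem. Compactness enters only at the end, to attain the maximum.

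The argument has two close antecedents. One is Kenderov's observation [5] that a monotone operator is single-valued where it is lower semicontinuous, used together with Fort's generic continuity theorem [3]. This suggested covering the exceptional points by boundaries of closed sets. To follow that route here, one would truncate $\partial f$, whose values may be unbounded, prove that the truncations are upper semicontinuous, and metrize the dual balls. Contact sets make these steps, and Fort's theorem, unnecessary. The other antecedent is Zajíček's use of suprema of affine functions with restricted slopes to describe the singular points of a convex function [13]. From [2] we retain the reduction to the density of $C_f$ and the easy implication $(2)\Rightarrow(1)$.

Our first lemma is standard (compare [2, Lemmas 2.5 and 2.6]). We prove it with McShane's extension formula [7], which preserves convexity [4].

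**Lemma 2.3.** *If $f$ is convex and locally Lipschitz, then for each $x\in C$ there are an open neighborhood $U$ of $x$ in $C$ and $k\in\mathbb N$ such that $\partial f(y)\cap B_k\neq\emptyset$ for all $y\in U$.*

*Proof.* Choose a convex open neighborhood $U$ of $x$ in $C$ and $k\in\mathbb N$ such that $f$ is $k$-Lipschitz on $U$. Set

$$h(z)=\inf_{u\in U}\big[f(u)+k\|z-u\|\big],\qquad z\in X.$$

Then $h=f$ on $U$, and the triangle inequality shows that $h$ is finite and $k$-Lipschitz. It is convex because the bracket is jointly convex in $(u,z)$. So $h$ has a subgradient $y^*$ at any $y\in U$, and necessarily $\|y^*\|\le k$. The point $y$ minimizes $f-y^*$ over $U$. A local minimum of a convex function is global, so $y^*\in\partial f(y)$. $\square$

**Lemma 2.4.** *If $f$ is continuous and $S\subset B_k$, then $E(S)$ is closed in $C$.*

*Proof.* On $C$, the function $\sup_{x^*\in S}a_{x^*}$ is either identically $-\infty$ or a supremum of $k$-Lipschitz functions lying below $f$. In the first case $E(S)$ is empty. In the second the supremum is $k$-Lipschitz, and $E(S)$ is the set where two continuous functions agree. $\square$

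*Proof of Theorem 2.2.* Let $D$ be a countable dense subset of $C$, and consider the countably many sets

$$S_{d,r,k}=\{z^*\in B_k: a_{z^*}(d)\le r\},\qquad d\in D,\ r\in\mathbb Q,\ k\in\mathbb N.$$

By Lemma 2.4, each $E(S_{d,r,k})$ is closed, so its boundary in $C$ is nowhere dense. It suffices to show that a point $x$ with distinct subgradients $x^*$ and $y^*$ lies on one of these boundaries.

The continuous affine functions $a_{x^*}$ and $a_{y^*}$ are distinct, and the closed affine hull of $D$ is $X$. Hence they differ at some $d\in D$. After exchanging $x^*$ and $y^*$ if necessary, choose $r\in\mathbb Q$ and $k\in\mathbb N$ with

$$a_{x^*}(d)\le r<a_{y^*}(d),\qquad \|x^*\|\le k.$$

Put $S=S_{d,r,k}$. Then $x^*\in S$, so $x\in E(S)$. For $0<t<1$, the point $x_t=(1-t)x+td$ lies in $C$, and (2.1) gives

$$\sup_{z^*\in S}a_{z^*}(x_t)\ \le\ (1-t)f(x)+tr\ <\ (1-t)a_{y^*}(x)+t\,a_{y^*}(d)\ =\ a_{y^*}(x_t)\ \le\ f(x_t).\tag{2.2}$$

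Thus $x_t\notin E(S)$. Since $x_t\to x$ as $t\to0$, the point $x$ is on the boundary of $E(S)$. $\square$

*Proof of Theorem 1.1.* By (2.1), condition (2) says exactly that $\mathcal M$ meets $\partial f(x)$ for every $x\in C$.

$(1\Rightarrow2)$: Every point of $C$ has a subgradient by Lemma 2.3, so $C\setminus C_f$ is meager by Theorem 2.2. Since $C$ is a Baire space, $C_f$ is dense.

Fix $x\in C$, take $U$ and $k$ from Lemma 2.3, and let $K=\mathcal M\cap B_k$. The unique subgradient at any point of $U\cap C_f$ belongs both to $B_k$ and to $\mathcal N_f\subset\mathcal M$. Hence $U\cap C_f\subset E(K)$. The point $x$ is in the closure of $U\cap C_f$, so Lemma 2.4 gives $x\in E(K)$. In other words, the function

$$x^*\longmapsto a_{x^*}(x)=\inf_{y\in C}\big[f(y)+\langle x-y,x^*\rangle\big]$$

has supremum $f(x)$ on $K$. As an infimum of weak\*-continuous functions, it is weak\* upper semicontinuous, so it attains this supremum on the weak\*-compact set $K$. By (2.1), a maximizer lies in $\mathcal M\cap\partial f(x)$.

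$(2\Rightarrow1)$: A set that meets every $\partial f(x)$ contains $\mathcal N_f$. If it is weak\* closed, it contains $\mathcal M_f$. $\square$

*Proof of Corollary 1.2.* We may take $U=C$ in the proof of Lemma 2.3. Then $\mathcal N_f\subset B_k$, so $\mathcal M_f$ is weak\* compact, and Theorem 1.1 gives the rest. $\square$

**Remark 2.5.** Under (i)–(iii), [2, Theorem 2.4] also asserts that $C_f$ is a $G_\delta$ subset of $C$. Theorem 1.1 does not need this, but it too follows from Lemma 2.4. For weak\*-compact $K$, the attainment argument above shows that $x\in E(K)$ if and only if $K$ meets $\partial f(x)$. Since $D$ separates the points of $X^*$, the set $C\setminus C_f$ is the union of the closed sets

$$E\big(\{z^*\in B_k:\langle d,z^*\rangle\le r\}\big)\cap E\big(\{z^*\in B_k:\langle d,z^*\rangle\ge s\}\big)$$

over $d\in D$, $k\in\mathbb N$, and rationals $r<s$.

## 3. Examples

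A second subgradient may come from a corner in the graph of $f$ or from a hyperplane supporting $C$. The first example shows that contact sets detect both in the same way.

**Example 3.1.** Let $X=C=\mathbb R$ and $f(x)=|x|$. Then $a_s(x)=sx$ for $|s|\le1$, so $S_{1,0,1}=[-1,0]$. Its contact set is $(-\infty,0]$, whose boundary is the corner at $0$.

Now let $C=[0,1]$ and $f=0$. Then $a_s(x)=sx-\max\{s,0\}$, so $S_{1,-1,1}=\{-1\}$. Its contact set consists of the endpoint $0$, where $\partial f(0)=(-\infty,0]$.

The next example, which uses the domain from [2, Section 3], explains the norm bound in the definition of $S_{d,r,k}$. We write $e^i$ for the $i$th unit sequence.

**Example 3.2.** Let $X=\ell_1$, $C=\{x:|x_i|\le i^{-3}\text{ for all }i\}$, and $f=0$. Conditions (i)–(iii) hold. Omit the norm bound and take

$$S=\{z^*\in\ell_\infty:a_{z^*}(0)\le-1\}.$$

For $z^*=i^3e^i$ we have $a_{z^*}(x)=i^3x_i-1$. Thus $E(S)$ contains every $x\in C$ with $x_i=i^{-3}$ for some $i$. These points are dense in $C$, since resetting the $i$th coordinate moves a point by at most $2i^{-3}$.

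On the other hand, $a_{z^*}((1-t)x)\le-t$ for all $z^*\in S$, $x\in C$, and $0<t<1$. The complement of $E(S)$ is therefore dense as well. So $E(S)$ is not closed, and its boundary is all of $C$.

The Baire assumption was used once, to pass from meagerness of $C\setminus C_f$ to density of $C_f$. An adaptation of [2, Example 3.2] shows that without it there may be no smallest representing set.

**Example 3.3.** Let $C$ be the set of finitely supported nonnegative sequences in $X=\ell_1$, and let $f=0$. Every hypothesis of Theorem 1.1 other than the Baire assumption holds. The set $\mathcal M=\{0\}$ satisfies (2). So does $\mathcal M'=\{-i^2e^i:i\in\mathbb N\}$, because $-i^2e^i\in\partial f(x)$ whenever $x_i=0$.

For $w=(i^{-3/2})_i\in\ell_1$ we have $\langle w,-i^2e^i\rangle\to-\infty$. Hence each point of $\ell_\infty$ has a weak\* neighborhood containing only finitely many elements of $\mathcal M'$, and $\mathcal M'$ is weak\* closed. The sets $\mathcal M$ and $\mathcal M'$ are disjoint, so no set satisfying (2) is contained in both.

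## References

[1] Borwein, J., S. Fitzpatrick, and P. Kenderov (1991): "Minimal Convex Uscos and Monotone Operators on Small Sets," *Canadian Journal of Mathematics*, 43, 461–476.

[2] Ergin, H., and T. Sarver (2010): "The Unique Minimal Dual Representation of a Convex Function," *Journal of Mathematical Analysis and Applications*, 370, 600–606. Result numbers refer to the version of March 9, 2010.

[3] Fort, M. K. (1951): "Points of Continuity of Semi-Continuous Functions," *Publicationes Mathematicae Debrecen*, 2, 100–102.

[4] Hiriart-Urruty, J.-B. (1980): "Extension of Lipschitz Functions," *Journal of Mathematical Analysis and Applications*, 77, 539–554.

[5] Kenderov, P. (1975): "Semi-Continuity of Set-Valued Monotone Mappings," *Fundamenta Mathematicae*, 88, 61–69.

[6] Mazur, S. (1933): "Über konvexe Mengen in linearen normierten Räumen," *Studia Mathematica*, 4, 70–84.

[7] McShane, E. J. (1934): "Extension of Range of Functions," *Bulletin of the American Mathematical Society*, 40, 837–842.

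[8] Noll, D. (1990): "Generic Gâteaux-Differentiability of Convex Functions on Small Sets," *Journal of Mathematical Analysis and Applications*, 147, 531–544.

[9] Phelps, R. R. (1993): *Convex Functions, Monotone Operators and Differentiability*, 2nd ed. Berlin: Springer-Verlag.

[10] Rainwater, J. (1988): "Yet More on the Differentiability of Convex Functions," *Proceedings of the American Mathematical Society*, 103, 773–778.

[11] Verona, M. E. (1988): "More on the Differentiability of Convex Functions," *Proceedings of the American Mathematical Society*, 103, 137–140.

[12] Verona, A., and M. E. Verona (1990): "Locally Efficient Monotone Operators," *Proceedings of the American Mathematical Society*, 109, 195–204.

[13] Zajíček, L. (1979): "On the Differentiation of Convex Functions in Finite and Infinite Dimensional Spaces," *Czechoslovak Mathematical Journal*, 29, 340–348.

[14] Zajíček, L. (1997): "Supergeneric Results and Gâteaux Differentiability of Convex and Lipschitz Functions on Small Sets," *Acta Universitatis Carolinae. Mathematica et Physica*, 38(2), 19–37.
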